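# Forgotten Patterns in the Hopfield Model with Geometric Weights: a Sharp Information Threshold

Claude

*Autonomous unpublished manuscript*

### Abstract

We consider a Hopfield network of $N$ neurons that learns an endless stream of independent unbiased binary patterns, with weights that halve every $L=\lambda N$ steps. We ask whether patterns it no longer recognizes can be restored from the connection matrix, with no restriction on computing time. We prove that, as $N\to\infty$, the answer changes at $\lambda=1/2$. For $\lambda<1/2$ and any fixed $\alpha$, almost all of the last $\alpha N$ patterns can be restored from a bounded number of digits of each connection, up to sign and small errors in their bits and ages. If each pattern has a weak cue, $b$ binary digits suffice to restore $(b-b_0)L$ patterns with a small fraction of errors, where $b_0$ does not depend on $N$ or $b$. For large $b$ and $\lambda$ near $1/2$ this approaches the counting bound $bN/2$. For $\lambda>1/2$, even the exact matrix contains only $o(N)$ bits about a pattern whose age is much greater than $N$. The main tool is a form of Hochman's inverse theorem for entropy, for distributions with an irreducible symmetry, whose constants do not depend on the dimension.

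## Introduction

The Hopfield model [1] stores patterns $\mathbf x^\mu\in\{\pm1\}^N$ by adding the products $x_i^\mu x_j^\mu$ to its connections. According to the replica calculation [2], it recognizes up to about $0.138N$ random patterns and loses all of them beyond this load. The classical remedy is to let old contributions decay [3], [4]. Karandashev, Kryzhanovsky and Litinskii [5] examined arbitrary weights, among them the geometric sequence

$$J_{ij}=\sum_{\mu=0}^{\infty}r_\mu x_i^\mu x_j^\mu\quad(i\ne j),\qquad r_\mu=\sqrt{1-q^2}\;q^\mu,\quad 0<q<1. \tag{1}$$

Here $\mu$ is the age of a pattern: at each step the matrix is multiplied by $q$ and a new pattern is added. The half-life $L$ is defined by $q^L=1/2$.

The replica-symmetric estimates of [5] say that this network recognizes something only when $L<0.23N$. The best choice, $L\approx0.083N$, gives a window of about $0.05N$ recent patterns. The authors of [5] ask whether patterns that have left such a window can be restored, and they leave the question open. Recent studies of forgetful networks, for example [6], [7], also measure memory by recognition. However, a pattern that is no longer close to an energy minimum may still be determined by the matrix.

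Our main result is that, for independent unbiased patterns and unrestricted read-out, the critical half-life is

$$L=N/2,\qquad\text{that is,}\qquad q^N=1/4. \tag{2}$$

Below this value, almost all patterns of age up to any fixed multiple of $N$ can be approximately restored from the matrix alone, known to bounded precision. With weak cues, each further binary digit of the connections uncovers $L$ more patterns, to any depth. Above this value, patterns much older than $N$ cannot be estimated with nonvanishing overlap, even from the exact matrix. Thus fast decay preserves the distant past and slow decay destroys it. The whole working range found in [5] lies on the preserving side.

The number in (2) has a simple origin. One step contracts $N(N-1)/2$ connections by the factor $q$, which makes room for $N(N-1)/2L$ bits, while a new pattern brings $N-1$ bits. This count shows that something is lost when $L>N/2$. The work lies in proving that the count is attained, and that beyond it old patterns are lost almost entirely.

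Section II states the results. Section III proves the dimension-free entropy theorem, and Section IV verifies its hypothesis for the matrix (1). Section V treats the two sides of the threshold. Section VI discusses two special cases: exact restoration at fixed $N$ for rational $q$, and a fast algorithm when large cues are available.

Two lines of earlier work are close to ours. The first is factorization of a matrix into binary factors. Kueng and Tropp [8] treat rank $O(\sqrt N)$. For equal weights and rank proportional to $N$, factorization transitions have been located by replica methods and simulations [9], [10]. The second is the theory of self-similar measures, of which the law of (1) is an example. Hochman [11], [12] computed the dimension of such measures under separation and irreducibility assumptions, and we follow his strategy. His estimates are for a fixed dimension and a precision tending to infinity, so they do not cover a large network with a bounded number of digits. Our contribution is an estimate that is uniform in the dimension, and the threshold that follows from it.

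## II. Main Statements and the Information Curve

**1. Notation.** All the $x_i^\mu$ are independent fair signs. Put

$$D=N(N-1)/2,\qquad a=\ln(1/q)=\ln2/L,\qquad \Phi(\mathbf x)=(x_ix_j)_{i<j}.$$

We regard $J=\sum r_\mu\Phi(\mathbf x^\mu)$ as a vector in $\mathbb R^D$. The last $M$ patterns are $X_M=(\mathbf x^0,\dots,\mathbf x^{M-1})$, and the overlap is $m(\mathbf x,\mathbf y)=N^{-1}\sum x_iy_i$. Entropy $H$, differential entropy $h$ and mutual information $I$ are measured in nats. The letters $G,G'$ denote standard Gaussian vectors independent of everything else.

A *$b$-digit approximation* is any random vector $\hat J$ with $\mathbb E|\hat J-J|^2\le4^{-b}D$. Its errors may depend on the patterns in any way. One example is $J^{[b]}$, obtained by rounding each connection to the nearest multiple of $2^{-b}$.

A *cue of strength $\delta$* is a copy of a pattern in which each bit is kept with probability $(1+\delta)/2$ and flipped otherwise, independently of everything else.

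**2. The two phases.** In Theorems 1 and 2 we fix a sequence of networks with $N\to\infty$ and $L/N\to\lambda\in(0,\infty)$.

**Theorem 1.** *Let $\lambda<1/2$, $\alpha>0$ and $\varepsilon,\delta\in(0,1)$. There are $b_0$ and $N_0$ such that the following holds for $N\ge N_0$ and $b\ge b_0$.*

*(a) If $N\le M\le(b-b_0)L$ and $\hat J$ is a $b$-digit approximation, then $H(X_M\mid\hat J)\le\varepsilon MN$.*

*(b) Under the conditions of (a), $X_M$ can be estimated from $\hat J$ and one cue of strength $\delta$ per pattern, with an expected fraction of wrong bits at most $\varepsilon$.*

*(c) Let $(\mathbf y^\nu)_{\nu\ge0}$ be a fresh sample from the conditional law of the patterns given $J^{[b]}$ alone. With probability at least $1-\varepsilon$, for all but $\varepsilon N$ of the ages $\mu<\alpha N$ there is a $\nu$ with $|\nu-\mu|\le\varepsilon N$ and $|m(\mathbf x^\mu,\mathbf y^\nu)|\ge1-\varepsilon$.*

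**Theorem 2.** *Let $\lambda>1/2$ and $\varepsilon>0$. There are $\alpha$ and $N_0$ such that $I(\mathbf x^\mu;J)\le\varepsilon N$ for all $N\ge N_0$ and $\mu\ge\alpha N$.*

In Theorem 2, consider any list of $e^{o(N)}$ configurations computed from $J$. By the Donsker–Varadhan and Hoeffding inequalities, its best absolute overlap with $\mathbf x^\mu$ has expectation at most $\sqrt{2\varepsilon}+o(1)$.

**Note.** The entries of $J$ have unit variance, so $J^{[b]}$ has entropy at most $b+3$ bits per connection. Any memory of that size which satisfies the conclusion of (a) has $M\le(1+O(\varepsilon))(b+3)N/2$. The rule (1) therefore comes within any prescribed factor of the best possible storage scheme, if we take $\lambda$ close to $1/2$, then $\varepsilon$ small and $b$ large.

Exact arithmetic is not needed during learning. Rounding errors accumulate by a factor of at most $1/(1-q)$, so rounding to $b+\log_2N+O(1)$ digits after every step gives a $b$-digit approximation.

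**3. The information curve.** For a bounded random vector $V\in\mathbb R^D$ put

$$F_V(u)=\frac1D\,I(V;V+e^{-u}G).$$

The I-MMSE identity [13] states that

$$F_V'(u)=\frac{e^{2u}}D\,\mathbb E\big|V-\mathbb E[V\mid V+e^{-u}G]\big|^2\in[0,1]. \tag{3}$$

If $A$ and $B$ are independent, the chain rule gives

$$\Delta(u):=\frac1D\,I(A;A+B+e^{-u}G)=F_{A+B}(u)-F_B(u). \tag{4}$$

The function $\Delta$ is nonnegative and nondecreasing.

We call a random vector *invariant* if its law is preserved by permutations of the neurons and by the sign changes $V_{ij}\mapsto s_is_jV_{ij}$. A matrix commuting with the sign changes is diagonal, because the characters $s_is_j$ are distinct. If it also commutes with the permutations, it is scalar. Section III uses the symmetry only to conclude that certain covariance matrices are scalar, so it applies to any irreducible orthogonal group.

## III. Growth of Entropy in Arbitrary Dimension

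**1. Two inequalities.** All entropies below are finite. For independent $P,Q,S$, data processing gives the Kaimanovich–Vershik inequality (see [14])

$$h(P+Q+S)-h(P+Q)\le h(P+S)-h(P). \tag{5}$$

The second inequality is a form of Ruzsa's triangle inequality [14]. Let $P,Q_1,\dots,Q_k$ be *arbitrarily dependent*. Let $S_1,\dots,S_k$ be independent of them and of each other. Then

$$h\Big(P-\sum_jQ_j\Big)\le h\Big(P+\sum_jS_j\Big)+\sum_j\big[h(Q_j+S_j)-h(S_j)\big]. \tag{6}$$

Indeed, the joint entropy of $P+\sum S_j$ and all the $Q_j+S_j$ is at most the sum of their entropies. By a volume-preserving substitution, it equals the joint entropy of $P-\sum Q_j$ and all the $Q_j+S_j$. The latter is at least $h(P-\sum Q_j)+\sum h(S_j)$.

**2. One scale.** The next lemma says that if $A$ is still uncertain at some scale, and $B$ is not smooth at the scales above it, then passing through these scales reveals information about $A$.

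**Lemma 1.** *For $\varepsilon\in(0,1)$ and $C\ge0$ there are $R,\gamma>0$, independent of $D$, with the following property. Let $A,B$ be independent and bounded, with $A$ invariant. Suppose that $F_A'(u)\ge\varepsilon$ and*

$$F_B(w)-F_B(v)\le(1-\varepsilon)(w-v)+C\qquad\text{for all }v\le w\le u. \tag{7}$$

*Then $\Delta(u)-\Delta(u-R)\ge\gamma$.*

In [12] the corresponding step uses the central limit theorem, which needs more summands as $D$ grows. We build a Gaussian from a bounded number of *dependent* summands and remove the dependence with (6).

*Proof.* By rescaling we may take $u=0$.

*Step 1: a Gaussian vector correlated with $A$.* Let $Z_t=tA+\mathcal B_t$, where $\mathcal B$ is an independent Brownian motion, and let $\hat A_t=\mathbb E[A\mid Z_t]$. The value $Z_t$ is sufficient for $A$ given the path up to time $t$. The innovation process $Z_t-\int_0^t\hat A_{t'}dt'$ is a Brownian motion in the filtration of $(Z_t)$. Put

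$$Z=Z_{1/2},\qquad U=A-\hat A_{1/2},\qquad W=\sqrt2\Big(\mathcal B_1-\mathcal B_{1/2}+\int_{1/2}^1(A-\hat A_t)\,dt\Big).$$

The vector $W$ is a normalized increment of the innovation, so it is standard Gaussian and independent of $Z$. Moreover $\mathbb EU=0$, $\mathbb E|U|^2\le2D$, and

$$\mathbb E\,UW^{\mathsf T}=\mathbb E\,AW^{\mathsf T}=\sqrt2\int_{1/2}^1\mathbb E\,\mathrm{Cov}(A\mid Z_t)\,dt=\chi\,\mathrm{Id}.$$

This matrix is scalar by invariance. The mean square error for $t\le1$ is at least its value at $t=1$, so (3) gives $\chi\ge\varepsilon/\sqrt2$.

*Step 2: a nearly Gaussian sum.* Fix an integer $k$ and put $\rho=k^{-1/4}$. Take independent standard Gaussian vectors $W_0,W_1',\dots,W_k'$ and set

$$W_j=\rho W_0+\sqrt{1-\rho^2}\,W_j'.$$

Take independent copies $Z^{(1)},\dots,Z^{(k)}$ of $Z$, independent of these Gaussians. Draw the $U_j$ independently from the law of $U$ given $(Z,W)=(Z^{(j)},W_j)$. Each triple $(U_j,Z^{(j)},W_j)$ then has the law of $(U,Z,W)$.

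The Hermite expansion of $\mathbb E[U\mid W]$ has no constant term, and its linear term is $\chi W$. Conditioning on $W_0$ multiplies the term of degree $p$ by $\rho^p$. Hence

$$\mathbb E\big|\mathbb E[U_j\mid W_0]-\rho\chi W_0\big|^2\le2\rho^4D.$$

Given $W_0$, the $U_j$ are independent. For $V=\sum U_j$, $\sigma=\chi k^{3/4}$ and $\tau=2\sqrt k$ we obtain

$$\mathbb E|V-\sigma W_0|^2\le2kD+2k^2\rho^4D=\tau^2D. \tag{8}$$

*Step 3: removal of the dependence.* Take further independent copies $(U_{jl},Z^{(jl)})$ of $(U,Z)$ for $j\le k$, $l\le n$, and independent standard Gaussian vectors $G_j$. Put $S_j=G_j+\sum_lU_{jl}$. Let $\mathbf Z$ be the collection of all the copies of $Z$. It is independent of $W_0$. Given $\mathbf Z$, the law of $U_j$ depends only on $Z^{(j)}$.

Apply (6) conditionally on $\mathbf Z$ with one summand, taking $P=B-V$, $Q=\sigma W_0-V-\tau G$ and $S=\tau G'$. By (8) and the Gaussian bound on entropy,

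$$h\big(B+\sqrt{\sigma^2+4k}\,G\big)\le h(B+\tau G-V\mid\mathbf Z)+\tfrac D2\ln3. \tag{9}$$

Now apply (6) conditionally on $\mathbf Z$ with $P=B+\tau G$, $Q_j=U_j$ and the vectors $S_j$. Write

$$\iota=I(A;A+B+G\mid Z)=h(B+G+U\mid Z)-h(B+G).$$

By (5), each of the $kn$ vectors $U_{jl}$ adds at most $\iota$ to the entropy, so

$$h\Big(P+\sum S_j\,\Big|\,\mathbf Z\Big)\le h(B+\sqrt{5k}\,G)+kn\,\iota.$$

The $j$-th bracket in (6) equals $I(U_j;U_j+S_j\mid\mathbf Z)$. The $n+1$ vectors $U_j,U_{j1},\dots,U_{jn}$ are conditionally independent and play symmetric roles. Their total information with $U_j+S_j$ is at most $\frac D2\ln(2n+3)$, so each has at most a share $1/(n+1)$ of it. Together with (9) this gives

$$h\big(B+\sqrt{\sigma^2+4k}\,G\big)-h\big(B+\sqrt{5k}\,G\big)\le\frac D2\ln3+kn\,\iota+\frac{kD\ln(2n+3)}{2(n+1)}. \tag{10}$$

We have $h(B+e^{-v}G)=D(F_B(v)-v)+\text{const}$ and $\sigma^2/k\ge\varepsilon^2\sqrt k/2$. For large $k$, (7) shows that the left side of (10) is at least

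$$D\Big[\frac\varepsilon2\ln\frac{\varepsilon^2\sqrt k}{10}-C\Big].$$

Choose $k$ so that this exceeds $3D$. Then choose $n$ so that the last term of (10) is at most $D$. Both choices depend only on $\varepsilon$ and $C$, and they give $\iota\ge D/kn$.

*Step 4: conclusion.* Let $Y=A+B+G$. Obtain $Y'$ from $Y$ by adding Gaussian noise that raises the noise variance to $e^{2R}$. Then

$$\iota\le I(A;Y'\mid Z)+I(A;Y\mid Y',Z).$$

The first term is at most $\frac12e^{-2R}\mathbb E|U|^2\le De^{-2R}$. The second is at most

$$I(A,Z;Y\mid Y')=I(A;Y\mid Y')=D\big(\Delta(0)-\Delta(-R)\big).$$

It remains to take $\gamma=e^{-2R}=1/2kn$. ∎

**3. All scales.** Consider a sequence of random series $J=\sum_{l\ge0}e^{-al}\xi^l$. In each of them the $\xi^l$ are independent, identically distributed, bounded and invariant, with $\mathbb E|J|^2\le D$ and $0<a\le a_0$. The dimension, the rate $a$ and the law of $\xi^0$ may vary along the sequence, but $a_0$ is fixed. Let $A_\beta$ be the sum of the first $\lceil\beta/a\rceil$ terms.

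Write $F=F_J$ and

$$d(u)=\frac{F(u+a)-F(u)}a\in[0,1].$$

The tail that remains after $M$ terms has the law of $e^{-Ma}J$. By (4),

$$I(\xi^0,\dots,\xi^{M-1};J+e^{-u}G)=D\,[F(u)-F(u-Ma)]. \tag{11}$$

The case $M=1$ shows that $d$ is nondecreasing. Consequently, for $v\le w$,

$$d(v)(w-v-a_0)\le F(w)-F(v)\le d(w)(w-v)+a_0. \tag{12}$$

**Proposition.** *Let $\theta\in(0,1]$ and $K\ge1$. Suppose that for every sufficiently large $\beta$ we have $\liminf F_{A_\beta}(K\beta)\ge\theta\beta$ along the sequence. Then*

$$\lim_{u\to\infty}\ \liminf\ d(u)\ge\theta.$$

Thus it is enough to resolve the first terms of the series with a wasteful number of digits.

*Proof.* Suppose the conclusion fails. Then for some $\varepsilon>0$ there is a subsequence on which, for every fixed $u$, eventually $d(u)<\theta-\varepsilon$. We may also assume that $d(u)\to d_\infty(u)$ for every integer $u$. Put $d^*=\sup d_\infty$.

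Fix a large $\beta$ and consider late members of the subsequence. Take $A=A_\beta$, $B=J-A$ and $\beta'=a\lceil\beta/a\rceil$. Then $F_B(u)=F(u-\beta')$. By (12), condition (7) holds for $u\le K\beta$ with $C=a_0$. Also

$$F_A(\beta)\le F(\beta)\le1+a_0+(\theta-\varepsilon)\beta.$$

The hypothesis now gives $\int_\beta^{K\beta}F_A'\ge\varepsilon\beta/2$. Since $F_A'\le1$, we have $F_A'\ge\varepsilon/4K$ on a subset of $[\beta,K\beta]$ of length at least $\varepsilon\beta/4$.

Apply Lemma 1 on this subset, with $\varepsilon/4K$ in place of $\varepsilon$. Its constants do not depend on $\beta$. We obtain

$$\frac{\gamma\varepsilon\beta}4\le\int_\beta^{K\beta}[\Delta(u)-\Delta(u-R)]\,du\le R\,[\Delta(K\beta)-\Delta(\beta-R)].$$

Here $\Delta(u)=F(u)-F(u-\beta')$. Hence $\Delta(K\beta)\le d(K\beta)\beta'$. For an integer $v\in[0,\beta-R]$ we also have $\Delta(\beta-R)\ge F(\beta-R)-F(v)$. Using (12) and passing to the limit along the subsequence,

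$$\frac{\gamma\varepsilon\beta}{4R}\le d^*(\beta+a_0)-d_\infty(v)(\beta-R-v-a_0).$$

Divide by $\beta$, let $\beta\to\infty$, and then let $v\to\infty$. The right side tends to zero and the left side does not. ∎

## IV. A Finite Block of Patterns

**1. Scalar products of sign vectors.** The following lemma is a weighted variant of a theorem of Rao and Yehudayoff [15], and the proof follows their method.

**Lemma 2.** *For $\varepsilon>0$ there are $C,\kappa>0$ with the following property. Let $z,z'\in\{\pm1\}^\ell$ be independent, with all atoms of both laws at most $2^{-(1/2+\varepsilon)\ell}$. If $0<w\le|w_j|\le t/4$ for all $j$, then*

$$\mathbb P\Big(\Big|\sum_jw_jz_jz_j'\Big|\le t\Big)\le C\Big(\frac t{w\sqrt\ell}+e^{-\kappa\ell}\Big).$$

*Proof.* Fix $z$ and $|\omega|\le1/t$. Put

$$p_j=\mathbb P(z_j'=1\mid z'_{<j}),\qquad f_j=\mathbb E\Big[\exp\Big(i\omega\sum_{l\ge j}w_lz_lz_l'\Big)\,\Big|\,z'_{<j}\Big].$$

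Let $f_\pm$ be the values of $f_{j+1}$ at $z_j'=\pm1$, taken as zero on branches of probability zero. Put $\psi_j=2\omega w_jz_j+\arg f_+-\arg f_-$, with $\arg0=0$. The two arguments depend only on $z'_{<j}$ and $z_{>j}$.

For complex $g,g'$ we have

$$|pg+(1-p)g'|^2=p|g|^2+(1-p)|g'|^2-p(1-p)|g-g'|^2$$

and $|g-g'|\ge\max(|g|,|g'|)\,|\sin(\arg g-\arg g')|$. Applying these at each coordinate gives

$$|f_1|^2\le\mathbb E_{z'}\prod_j\big(1-p_j(1-p_j)\sin^2\psi_j\big). \tag{13}$$

Choose $\eta\in(0,1/4)$ so that there are at most $2^{\varepsilon\ell/2}$ signed subsets of coordinates of size at most $2\eta\ell$. Call $j$ *free* if $\eta\le p_j\le1-\eta$. Call a non-free $j$ a *surprise* if $z_j'$ takes its less probable value.

By Azuma's inequality, more than $2\eta\ell$ surprises occur with exponentially small probability. A vector $z'$ is determined by its set of surprises and the list of its values at free coordinates. So at most $2^{(1+\varepsilon)\ell/2}$ vectors have at most $2\eta\ell$ surprises and fewer than $\ell/2$ free coordinates. Their total probability is at most $2^{-\varepsilon\ell/2}$.

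Now fix a $z'$ with at least $\ell/2$ free coordinates. Call a free $j$ *active* if $|\sin\psi_j|\ge|\omega w_j|$. Given $z_{>j}$, the two possible values of $\psi_j$ differ by $4\omega w_j$, and $|\sin4\omega w_j|\ge2|\omega w_j|$. Hence at most one value of $z_j$ makes $j$ inactive.

Reading $z$ backwards, we see that it is determined by its non-free coordinates and the signed set of its active coordinates. The vectors $z$ with at most $2\eta\ell$ active coordinates therefore also have probability at most $2^{-\varepsilon\ell/2}$.

In all remaining cases the product in (13) is at most $\exp(-\eta^2\omega^2w^2\ell)$. So the characteristic function $\varphi$ of the sum satisfies

$$|\varphi(\omega)|^2\le e^{-\eta^2\omega^2w^2\ell}+3e^{-2\kappa\ell}$$

for some $\kappa>0$. Esseen's inequality bounds the required probability by an absolute constant times $t\int_{-1/t}^{1/t}|\varphi|$, which gives the claim. ∎

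**2. Resolution with a wasteful precision.**

**Lemma 3.** *For $\varepsilon>0$ there is $K_0$ with the following property. Let $A=\sum_{\mu<M}w_\mu\Phi(\mathbf x^\mu)$, where $M/N\to\alpha\in(0,\infty)$, $\max w_\mu\to0$, and $w_\mu\ge e^{-v}/\sqrt M$ for a fixed $v$. Then for large $N$*

$$D\,F_A\big(v+K_0(1+\alpha)\big)\ge(1-8\varepsilon)MN\ln2.$$

*Proof.* We may assume $\varepsilon<1/8$. Put $\sigma=e^{-v-K_0(1+\alpha)}$, $X=X_M$ and $Y=A+\sigma G$. Let $X'$ be a conditionally independent copy of $X$ given $Y$, and let $A'$ be its matrix.

Let $z_i\in\{\pm1\}^{2M}$ list the values of neuron $i$ in $X$ and in $X'$. The vectors $z_1,\dots,z_N$ are exchangeable. Write $\langle z,z'\rangle$ for the bilinear form with coefficients $w_\mu$ on the first half and $-w_\mu$ on the second. For $i\ne j$ we have $\langle z_i,z_j\rangle=A_{ij}-A'_{ij}$, so (3) gives

$$\mathbb E\langle z_i,z_j\rangle^2\le2\sigma^2. \tag{14}$$

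We use the pinning argument (see [16]). The numbers $H_n=H(z_{n+1}\mid z_1,\dots,z_n)$ are nonincreasing, and $H_0\le2M\ln2$. Hence for some $n\le\varepsilon N$

$$I(z_{n+1};z_{n+2}\mid z_1,\dots,z_n)=H_n-H_{n+1}\le3\alpha/\varepsilon. \tag{15}$$

Let $\pi$ be the law of $z_{n+1}$ given $z_1,\dots,z_n$. Call $z$ *light* if $\pi(z)\le2^{-(1+\varepsilon)M}$. Let $\mathcal E$ be the event that $z_{n+1}$ and $z_{n+2}$ are both light and $|\langle z_{n+1},z_{n+2}\rangle|\le\sigma/\varepsilon$.

For large $N$, the probability of $\mathcal E$ under $\pi\otimes\pi$ is at most $p=C_\varepsilon e^{-K_0(1+\alpha)}$. This is clear if the light vectors have mass below $2^{-\varepsilon M/2}$. Otherwise it follows from Lemma 2, applied to $\pi$ conditioned on the light vectors.

By (15) and data processing for relative entropy, the true probability satisfies

$$\mathbb P(\mathcal E)\le\frac{3\alpha/\varepsilon+\ln2}{\ln(1/p)}\le\varepsilon^2,$$

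provided $K_0$ is large in terms of $\varepsilon$ alone. By (14) and Chebyshev's inequality, both vectors are light with probability at most $3\varepsilon^2$.

The events "$z_i$ is light", $i>n$, are exchangeable. The second moment of their average shows that each has probability at most $(3\varepsilon^2+1/(N-n))^{1/2}\le2\varepsilon$. At most $2^{(1+\varepsilon)M}$ vectors are not light, so $H_n\le\ln2+(1+5\varepsilon)M\ln2$. Therefore

$$H(X,X')\le nH_0+NH_n\le(1+8\varepsilon)MN\ln2.$$

Finally, $H(X\mid Y)=H(X'\mid X,Y)\le H(X'\mid X)\le8\varepsilon MN\ln2$. ∎

**3. The main relation.** Return to the matrix (1), with $L/N\to\lambda$. For $\beta\ge2$ the block $A_\beta$ contains $M=\lceil\beta/a\rceil$ patterns, and

$$\frac MN\to\frac{\lambda\beta}{\ln2},\qquad \sqrt M\,r_{M-1}\to\sqrt{2\beta}\,e^{-\beta},\qquad\frac{MN\ln2}D\to2\lambda\beta.$$

Lemma 3 applies with $v=\beta$. It gives the hypothesis of the Proposition with

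$$K=1+K_0(1+\lambda/\ln2),\qquad\theta=\min\{1,2\lambda(1-8\varepsilon)\}.$$

Since $\varepsilon$ is arbitrary,

$$\lim_{u\to\infty}\ \liminf_{N\to\infty}\ d(u)=\min\{1,2\lambda\}. \tag{16}$$

The upper bound here comes from $d\le1$ and from (11) with $M=1$.

We also need a thinned series. Fix $k\ge2$, and let $J^*$ be the sum (1) without the ages divisible by $k$. Grouping the terms in blocks of $k$ ages gives a series of the type in Section III, with rate $ka$. The same argument shows that its function $d$ satisfies (16) with $\lambda(1-1/k)$ in place of $\lambda$.

## V. Fast and Slow Decay

**1. Fast decay: proof of Theorem 1(a) and (b).** By (16) there is $u_0$ such that $Da\,d(u_0)\ge N(\ln2-\varepsilon/2)$ for all large $N$.

Define $u$ by $e^{-u}=2^{-b}/\sqrt\varepsilon$, and put $Y=J+e^{-u}G$. If $b_0$ is large and $M\le(b-b_0)L$, then $u-Ma\ge u_0$. From (11) and the monotonicity of $d$,

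$$H(X_M\mid Y)\le\varepsilon MN/2.$$

Since $M\ge N$, we also have

$$I(X_M;Y\mid\hat J)\le h(Y-\hat J)-h(e^{-u}G)\le\tfrac D2\ln(1+\varepsilon)\le\varepsilon MN/2.$$

Adding the two bounds proves (a).

For (b), apply (a) with $\eta^2$ in place of $\varepsilon$. List all values of $X_M$ whose conditional probability given $\hat J$ is at least $e^{-\eta MN}$. The list has at most $e^{\eta MN}$ members. By Markov's inequality it contains the true value with probability at least $1-\eta$.

Choose the member closest to the cues. By Hoeffding's inequality, a member with at least $\varepsilon MN/2$ wrong bits is as close as the true value with probability at most $\exp(-\varepsilon\delta^2MN/4)$. Taking $\eta=\varepsilon\delta^2/8$ and a union bound proves (b). ∎

**2. Restoration without cues: proof of Theorem 1(c).** It suffices to show that the probability tends to one along any subsequence on which $b\to\infty$. The patterns $\mathbf y^\nu$ are again independent and uniform, and they produce the same rounded matrix as the $\mathbf x^\mu$. The joint law is invariant under permutations of the neurons.

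*Step 1: two almost independent neurons.* Fix $\beta>\max(1,\alpha)$ and put $M=\lceil\beta N\rceil$. Choose $\zeta>0$ with $\lambda<(1-2\zeta)/2$, and put

$$n_0=\lfloor(1-2\zeta)N\rfloor,\qquad n_1=\lfloor(1-\zeta)N\rfloor.$$

For each neuron define $x_i=(x_i^\mu)_{\mu<M'}$, $y_i=(y_i^\mu)_{\mu<M}$ and $z_i=(x_i,y_i)$, where $M'/N\to\infty$ slowly. Let $\mathcal F_n$ be generated by $z_1,\dots,z_n$.

Part (a) applies to the subnetwork of the first $n$ neurons for $n=n_0+1$ and $n=n_1$. It gives

$$H(y_{\le n}\mid x_{\le n})=o(N^2),\qquad H\big(x_{\le n}\mid(y_i^\mu)_{i\le n,\ \mu\ge0}\big)=o(N^2). \tag{17}$$

For the first bound, $x_{\le n}$ determines the submatrix of the $\mathbf y^\nu$ with root mean square error at most $q^{M'}+2^{-b}\to0$ per entry. The second bound holds when $M'/N$ is any large constant, and so also when it grows slowly enough.

The rows $x_i$ with $i>n_1$ are independent of each other and of $x_{\le n_1}$. Hence

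$$(N-n_1)\,I(x_N;\mathcal F_{n_1})\le I(x_{>n_1};\mathcal F_{n_1})\le H(y_{\le n_1}\mid x_{\le n_1}).$$

The same argument applies to $y$, using the second bound in (17). By the chain rule and exchangeability,

$$(n_0+1)\,H(y_N\mid x_N,\mathcal F_{n_0})\le H(y_{\le n_0+1}\mid x_{\le n_0+1}).$$

Thus

$$I(x_N;\mathcal F_{n_1}),\quad I(y_N;\mathcal F_{n_1}),\quad H(y_N\mid x_N,\mathcal F_{n_0})\quad\text{are all }o(N). \tag{18}$$

The first and third bounds imply $I(z_N;\mathcal F_{n_1}\mid\mathcal F_{n_0})=o(N)$. By the chain rule there is a deterministic $n\in[n_0,n_1)$ with

$$I(z_N;z_{n+1}\mid\mathcal F_n)=o(1). \tag{19}$$

*Step 2: reduction to uniform vectors.* From now on keep only the first $M$ coordinates of each $x_i$, and write $\langle x,x'\rangle=\sum_{\mu<M}r_\mu x_\mu x'_\mu$. Given $\mathcal F_n$, let $(x,y)$ have the law of $(x_N,y_N)$.

Marton's inequality [17] states that a law on $\{\pm1\}^M$ at relative entropy $\mathcal K$ from the uniform law can be coupled to it with expected Hamming distance at most $\sqrt{M\mathcal K/2}$. By (18) we can therefore adjoin vectors $\tilde x,\tilde y$, each uniform given $\mathcal F_n$, with

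$$\mathbb E|x-\tilde x|^2+\mathbb E|y-\tilde y|^2=o(N). \tag{20}$$

Let $(x',y',\tilde x',\tilde y')$ be a conditionally independent copy. By exchangeability,

$$\Sigma:=\mathbb E[xx^{\mathsf T}\mid\mathcal F_n]=\mathbb E\Big[\frac1{N-n}\sum_{i>n}x_ix_i^{\mathsf T}\,\Big|\,\mathcal F_n\Big].$$

The standard bound on the norm of a random sign matrix gives $\mathbb E\|\Sigma\|=O(1)$. Now

$$\langle x,x'\rangle-\langle\tilde x,\tilde x'\rangle=\langle x-\tilde x,x'\rangle+\langle\tilde x,x'-\tilde x'\rangle.$$

Each term has conditional second moment at most $(1+\|\Sigma\|)\,r_0^2\,\mathbb E[|x-\tilde x|^2\mid\mathcal F_n]$. Since $r_0^2=O(1/N)$, the difference tends to zero in probability. The same holds for $y$.

The two families of patterns give the same rounded matrix. So $\langle x_N,x_{n+1}\rangle-\langle y_N,y_{n+1}\rangle$ has $L^2$ norm at most $2q^M+2^{-b}$. By (19) and Pinsker's inequality, its law is within $o(1)$ in total variation of the law of $\langle x,x'\rangle-\langle y,y'\rangle$. The variable

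$$\Xi=\langle\tilde x,\tilde x'\rangle-\langle\tilde y,\tilde y'\rangle$$

has bounded fourth moments, being the difference of two sums of independent signs with variance at most one. It follows that

$$\mathbb E\,\Xi^2\le4q^{2M}+o(1). \tag{21}$$

*Step 3: matching the patterns.* Put $c_{\mu\nu}=\mathbb E[\tilde x_\mu\tilde y_\nu\mid\mathcal F_n]$. Expanding the square gives

$$\mathbb E[\Xi^2\mid\mathcal F_n]=\sum_\mu r_\mu^2\Big(1-\sum_\nu c_{\mu\nu}^2\Big)+\sum_\nu r_\nu^2\Big(1-\sum_\mu c_{\mu\nu}^2\Big)+\sum_{\mu,\nu}(r_\mu-r_\nu)^2c_{\mu\nu}^2.$$

All terms are nonnegative by Bessel's inequality. For $\mu<\alpha N$, the numbers $Nr_\mu^2$ are bounded below independently of $\beta$.

Fix a small $\eta>0$ and choose $\beta$ large. By (21), all the ages $\mu<\alpha N$, except at most $\eta N$ in expectation, satisfy

$$\sum_\nu c_{\mu\nu}^2\ge1-\eta,\qquad\sum_\nu(1-q^{\nu-\mu})^2c_{\mu\nu}^2\le\eta. \tag{22}$$

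The Friedgut–Kalai–Naor theorem [18] states that if the squared first-level Fourier coefficients of a function $\{\pm1\}^M\to\{\pm1\}$ sum to at least $1-s$, then one of them has modulus $1-O(s)$. Apply it to the sign of $g(\tilde y)=\mathbb E[\tilde x_\mu\mid\tilde y,\mathcal F_n]$. By (22) this sign is within $\sqrt\eta$ of $g$ in $L^2$, because $(1-|g|)^2\le1-g^2$.

We obtain an index $\nu(\mu)$ and a sign $s_\mu$, both determined by $\mathcal F_n$, with

$$s_\mu c_{\mu,\nu(\mu)}\ge1-O(\sqrt\eta).$$

The second inequality in (22) gives $|\nu(\mu)-\mu|=O(\sqrt\eta N)$. By Bessel's inequality the map $\nu(\cdot)$ is injective. Hence, by (20), the expected number of these ages with $x_N^\mu\ne s_\mu y_N^{\nu(\mu)}$ is $O(\sqrt\eta N)+o(N)$. By exchangeability the same is true for every neuron $i>n$.

It remains to pass from these $N-n\ge\zeta N$ neurons to all of them. By exchangeability they may be treated as a random sample without replacement. Hoeffding's inequality shows that, with probability tending to one, all $M^2$ overlaps computed on this sample differ from the full overlaps by $o(1)$. Since $\eta$ is arbitrary, Markov's inequality gives (c). ∎

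**3. Slow decay: proof of Theorem 2.** Choose $k$ with $2\lambda(1-1/k)>1$, and fix $\eta>0$. By (16) and its thinned version, there is $u_0\ge0$ such that $d(u_0)\ge1-\eta$ for both $J$ and $J^*$ when $N$ is large.

Let $M$ be a multiple of $k$, and put $u=u_0+Ma$ and $Y=J+e^{-u}G$. Let $T$ be the collection of the $M/k$ patterns whose ages are below $M$ and divisible by $k$.

We have $F_J(u)\le u+1$ and $F_{J^*}(u)\ge(1-\eta)Ma$. By (4),

$$I(T;Y)\le I(J-J^*;Y)=D[F_J(u)-F_{J^*}(u)]\le D(u_0+1+\eta Ma).$$

Exact knowledge of the matrix adds little to this. By (11) and the lower semicontinuity of mutual information,

$$I(X_M;J)\le DMa. \tag{23}$$

On the other hand, (11) gives $I(X_M;Y)\ge(1-\eta)DMa$. So

$$I(T;J\mid Y)\le I(X_M;J\mid Y)\le\eta DMa.$$

The patterns in $T$ are independent, so their individual informations with $J$ sum to at most $I(T;J)$. Also $I(\mathbf x^\mu;J)$ is nonincreasing in $\mu$, by data processing applied to one learning step. For all $\mu\ge M$ we obtain

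$$I(\mathbf x^\mu;J)\le\frac{kD(u_0+1)}M+2k\eta Da.$$

Here $Da\le N$ for large $N$. Choose $\eta=\varepsilon/4k$, and then take $M/N$ close to a sufficiently large constant. ∎

## VI. Two Special Cases

**1. A network of fixed size.** For the exact matrix and rational $q$, the threshold (2) has no finite-size correction. This case is close to known results. It can also be approached through [12], where symmetry is used in a similar way for fat Sierpinski gaskets, and the entropy formula of Feng and Hu [19]. Here it follows from the Proposition.

**Theorem 3.** *Let $N\ge2$ and let $q\in(0,1)$ be rational. Then*

$$H\big(\Phi(\mathbf x^0)\mid J\big)=\frac{N-1}2\max\{0,\ \ln(4q^N)\}.$$

*In particular, $J$ almost surely determines every past pattern up to sign if and only if $q^N\le1/4$.*

*Proof.* Let $t\ge2$ be the denominator of $q$. A nonzero polynomial of degree below $M$ with coefficients $0,\pm1$ cannot vanish at $q$, so its value there has modulus at least $t^{-M}$. Hence different words $(\Phi(\mathbf x^\mu))_{\mu<M}$ give partial sums at distance at least $2r_0t^{-M}$.

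Take $K\ge1$ with $Ka>\ln t$, and put $M=\lceil\beta/a\rceil$. In noise of size $e^{-K\beta}$, the nearest partial sum is the true one with probability tending to one as $\beta\to\infty$. By Fano's inequality,

$$DF_{A_\beta}(K\beta)=(1-o(1))M(N-1)\ln2.$$

Apply the Proposition to the constant sequence. With (11) and (23) it gives

$$I(\Phi(\mathbf x^0);J)=\min\{(N-1)\ln2,\ Da\},$$

which is the stated formula. If the conditional entropy vanishes, we read $\Phi(\mathbf x^0)$ from $J$, subtract its contribution, divide by $q$ and repeat. ∎

**2. Large cues.** The read-outs above are not claimed to be efficient. A known mechanism, power allocation for iterative decoding [20], gives a polynomial-time read-out when the cues are large.

Suppose that the same $n\sim\rho N$ neurons are known in every pattern, where $\lambda<\rho<1$, and that we observe $J+2^{-b}G$ with $b$ fixed. The connections of another neuron $i$ to the known ones are $n$ noisy linear equations for the signs $x_i^\mu$, $\mu<bL$. Older patterns are counted as noise.

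We use the state evolution theorem for approximate message passing [21], which holds for sign matrices by [22]. It states that after a fixed number $t$ of iterations, the empirical law of the estimates converges to that of $\sqrt n\,r_\mu x_i^\mu$ observed in Gaussian noise of variance $\tau_t^2$, where

$$\tau_0^2=1+4^{-b},\qquad\tau_{t+1}^2=2\cdot4^{-b}+\lim_{N\to\infty}\sum_{\mu<bL}r_\mu^2\,\mathrm{mmse}(nr_\mu^2/\tau_t^2).$$

Here $\mathrm{mmse}(s)$ is the least mean square error for a fair sign at signal-to-noise ratio $s$. Its integral over $(0,\infty)$ is $2\ln2$ [13]. Passing from the Riemann sum to the integral gives

$$\tau_{t+1}^2\le2\cdot4^{-b}+(\lambda/\rho)\,\tau_t^2.$$

After $O(b)$ iterations $\tau_t^2=O(4^{-b})$. The last $(b-b_0)L$ patterns are then restored with an expected fraction of errors that is arbitrarily small for large $b_0$. In particular, half of each pattern is a sufficient cue throughout the range $\lambda<1/2$.

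## Conclusions

For geometric weights and independent unbiased patterns, ceasing to recognize a pattern and erasing it are different events. When the half-life is a fixed fraction of $N$ below one half, old patterns remain in the lower digits of the connections, $L$ patterns to a digit. When the fraction exceeds one half, the matrix keeps a vanishing share of the information about each sufficiently old pattern.

Consequently, decay that is fast enough to prevent catastrophic forgetting, according to the estimates of [5], does not by itself erase old data. In that range the length of the recoverable history is set by the precision of the connections. Near the threshold, the online rule (1) uses this precision almost optimally.

Three questions remain open. We have not shown that the optimal count $(b-b_0)L$ is attained without cues. We have not estimated $b_0$, and the value given by our proof is very large. We also do not know a polynomial-time read-out that works with weak cues or with none.
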